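# A SHORT PROOF OF THE OPTIMALITY CONDITIONS FOR SPARSE, PURELY TIME-DEPENDENT CONTROL OF QUASILINEAR PARABOLIC PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the first-order and no-gap second-order optimality conditions of Hoppe and Neitzel for a Tikhonov-regularized quasilinear parabolic control problem with seven sparsity enforcing penalizers. One duality identity and one energy estimate replace the differentiability theory of the control-to-state map. The penalizers are treated by freezing a sign and by Pythagoras' theorem. The assumptions on the state equation are unchanged. In some boundary cases the published statements are false, and we give counterexamples and corrections. The sparsity patterns and the uniqueness of the multiplier are proved for control bounds $u_a<0<u_b$, and some conventions at the zero control are changed. For two penalizers, the second-order necessary condition at vanishing control components is proved under a condition that all constant bounds satisfy.

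## 1. Introduction

We study optimality conditions for the problems

$$\min_{y,u}\ \frac12\|y-y_d\|_{L^2(I\times\Omega)}^2+\frac\alpha2\|u\|_{L^2(I,\mathbb R^m)}^2+\beta j_k(u),\qquad u\in U_{\rm ad},\tag{P$_k$}$$

$$\text{subject to}\qquad \partial_ty-\nabla\cdot\xi(y)\mu\nabla y=Bu:=\sum_{i=1}^mu_ib_i,\qquad y(0)=y_0.\tag{Eq}$$

The parameters $\alpha,\beta$ are positive, $U_{\rm ad}$ is given by box constraints, and the penalizer is one of

$$j_1(u)=\sum_i\|u_i\|_{L^1(I)},\qquad j_2(u)=\sum_i\|u_i\|_{L^2(I)},\qquad j_3(u)=\int_I|u(t)|_2\,\mathrm dt,$$

$$j_4(u)=\Big(\sum_i\|u_i\|_{L^1(I)}^2\Big)^{1/2},\quad j_5(u)=\Big(\int_I|u(t)|_1^2\,\mathrm dt\Big)^{1/2},\quad j_6=\tfrac12j_4^2,\quad j_7=\tfrac12j_5^2.$$

Penalizers of this kind entered PDE-constrained optimization with Stadler [19] and, in directional form, with Herzog, Stadler and Wachsmuth [13]. Second-order conditions for semilinear equations are due to Casas, Herzog and Wachsmuth [4, 5] and to Casas, Mateos and Rösch [6]. For recent applications of these techniques, see [10, 11]. Borchard and Wachsmuth [3] rederived the results of [5] by means of weak second subderivatives, for constant bounds and with the smoothness of the remaining part of the objective as a hypothesis.

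For (P$_k$), first-order and no-gap second-order conditions are the main results of Hoppe and Neitzel [14, Theorems 2.4 and 2.5]. Their proof has three layers. The first is the analysis of Bonifacius and Neitzel [2]: the smooth part of the reduced functional is twice Fréchet differentiable on $L^s$, its derivatives extend to $L^2$, and the extensions have certain continuity properties. This rests on maximal regularity of the linearized equation in $W_D^{-1,p}$ and on the implicit function theorem. The second layer is an abstract theorem with two norms, modelled on [7]. The third verifies its hypotheses for four classes of penalizers, using lemmas from [4, 5, 6].

We replace these layers by two propositions, both proved in full. They rest on three observations.

1. With a primitive $\Xi$ of $\xi$, the state equation reads $\partial_ty-\nabla\cdot\mu\nabla\Xi(y)=Bu$. Testing the difference of two such equations with the adjoint state gives an *exact* second-order expansion of the objective. An $L^2$-energy estimate suffices to pass to the limit in it. Only one adjoint state occurs, and controls are measured in $L^2$ throughout.
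2. For $j_4,\dots,j_7$ we replace $|u|$ by $\sigma u$ with one fixed function $|\sigma|\le1$. This gives a smooth convex minorant that is exact along suitable perturbations. A related lower bound in [5, Lemma 4.7] has signs that vary along the sequence under consideration. Fixing them makes the weak convergence result [5, Lemma 4.6] unnecessary.
3. For $j_1,j_2,j_3$, Pythagoras' theorem gives the second-order difference quotient in closed form.

Several ingredients are not ours. The Kirchhoff transformation $y\mapsto\Xi(y)$ is classical, and so is the energy estimate [15, Chapter III]. The non-divergence form of the second derivative is mentioned, assuming higher regularity, in [14, Section 4.4]. The second-order terms of the penalizers come from [5, 14], and cutting off critical directions goes back at least to [4, 5]. Pairing a lower bound with a recovery sequence is the usual scheme for second subderivatives [3, 8]. The final argument by contradiction is a shortened form of the one in [7].

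Apart from textbook material, we quote only the well-posedness of (Eq), which is needed to pose the problem, and general theorems on linear maximal regularity, which are used to construct the adjoint state.

The sufficient second-order condition of [14] is obtained without any restriction. Some of the other assertions of [14] fail for certain control bounds or at vanishing controls. Remark 2.6 lists our changes, and Section 4.3 gives a counterexample to the published statement in each case.

## 2. Problem setting and main results

### 2.1. Notation and assumptions

Let $I=(0,T)$, $Q=I\times\Omega$ and $\Lambda=I\times\{1,\dots,m\}$. The space $H=L^2(I,\mathbb R^m)=L^2(\Lambda)$ has scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Products, absolute values and inequalities of its elements are understood pointwise almost everywhere. The following hypotheses are those of [14] and hold throughout.

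**Assumption 2.1.** $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded domain, $\Gamma_N\subset\partial\Omega$ is relatively open, and $\Gamma_D=\partial\Omega\setminus\Gamma_N$. The set $\Omega\cup\Gamma_N$ is Gröger regular [12] with volume-preserving charts.

We write $W_D^{1,q}$ for the closure in $W^{1,q}(\Omega)$ of the smooth functions vanishing near $\Gamma_D$. Further, $W_D^{-1,q}=(W_D^{1,q'})^*$ and $V=W_D^{1,2}$.

**Assumption 2.2.** The function $\xi\colon\mathbb R\to[\xi_\bullet,\xi^\bullet]\subset(0,\infty)$ has a locally Lipschitz second derivative. The matrix function $\mu$ is measurable, symmetric, bounded and uniformly elliptic. With $A=-\nabla\cdot\mu\nabla$, the map $A+1\colon W_D^{1,p}\to W_D^{-1,p}$ is an isomorphism for a fixed $p\in(d,4)$.

**Assumption 2.3.** We have $\alpha,\beta>0$ and $2/(1-d/p)<s<\infty$. The data satisfy $y_0\in(W_D^{-1,p},W_D^{1,p})_{1-1/s,s}$, $y_d\in L^\infty(I,L^p)$ and $b_i\in W_D^{-1,p}$. Finally, $U_{\rm ad}=\{u\in L^s(\Lambda):u_a\le u\le u_b\}$ with $u_a\le u_b$ in $L^\infty(\Lambda)$.

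For each $u\in L^s(\Lambda)$, equation (Eq) has a unique solution

$$y_u\in W^{1,s}(I,W_D^{-1,p})\cap L^s(I,W_D^{1,p})\subset C(\overline Q).\tag{2.1}$$

This is due to Meinlschmidt and Rehberg [17, Theorem 5.3 and Corollary 5.8]; see also [2, Propositions 3.3 and 3.5]. We fix $k$, write $j=j_k$, and put

$$f(u)=\tfrac12\|y_u-y_d\|_{L^2(Q)}^2+\tfrac\alpha2\|u\|^2,\qquad\hat J=f+\beta j.$$

**The smooth part.** Let $\mathcal D=\{\varphi\in V:A\varphi\in L^p\}$ be the domain of $A$ in $L^p$, and let $W=L^2(I,V)\cap W^{1,2}(I,V^*)$. For $\bar u\in U_{\rm ad}$ with state $\bar y$, and for $v\in H$, the adjoint state $\bar p$ and the linearized state $z_v\in W$ solve

$$-\partial_t\bar p+\xi(\bar y)A\bar p=\bar y-y_d,\qquad\bar p(T)=0,\tag{2.2}$$

$$\partial_tz_v-\nabla\cdot\mu\big(\xi(\bar y)\nabla z_v+\xi'(\bar y)z_v\nabla\bar y\big)=Bv,\qquad z_v(0)=0.\tag{2.3}$$

Unique solvability is shown in Section 4.1. We use the formulas of [14] as definitions:

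$$f'(\bar u)v=\langle B^*\bar p+\alpha\bar u,v\rangle,$$

$$f''(\bar u)v^2=\alpha\|v\|^2+\int_Q\Big(\big[1-\xi''(\bar y)\nabla\bar p\cdot\mu\nabla\bar y\big]z_v^2-2\xi'(\bar y)z_v\nabla\bar p\cdot\mu\nabla z_v\Big).\tag{2.4}$$

**The penalizers.** We split a control into groups $u_g$, $g\in G$, with values in a Hilbert space $E$. Thus $H=L^2(G,E)$, and $G$ has finite measure.

| $k$ | $G$ | $E$ | $u_g$ |
|---|---|---|---|
| $1,4,5,6,7$ | $\Lambda$ | $\mathbb R$ | $u_i(t)$ |
| $2$ | $\{1,\dots,m\}$ | $L^2(I)$ | $u_i$ |
| $3$ | $I$ | $\mathbb R^m$ | $u(t)$ |

Let $G_0=\{g:\bar u_g=0\}$ and $G_+=G\setminus G_0$. For $g\in G_+$ let $e_g=\bar u_g/|\bar u_g|_E$, and let $P_g$ be the orthogonal projection onto $e_g^\perp$.

For $k\le3$ we have $j(u)=\int_G|u_g|_E\,\mathrm dg$. We set $\gamma\equiv1$ and

$$j''(\bar u,v^2)=\int_{G_+}\frac{|P_gv_g|_E^2}{|\bar u_g|_E}\,\mathrm dg.\tag{2.5}$$

This is zero for $k=1$ and may be $+\infty$ for $k=3$.

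For $k\ge4$ we have $j(u)=\Phi(M|u|)$ with a bounded linear operator $M\colon H\to Y$, where

$$Y=\mathbb R^m,\ \ (Mu)_i=\int_Iu_i\,\mathrm dt\quad(k=4,6),\qquad\quad Y=L^2(I),\ \ Mu=\sum_iu_i\quad(k=5,7).$$

Here $\Phi=\|\cdot\|_Y$ for $k=4,5$, and $\Phi=\frac12\|\cdot\|_Y^2$ for $k=6,7$. We speak of the *degenerate case* if $k\in\{4,5\}$ and $\bar u=0$, and we then set $j''(0,v^2)=0$.

Otherwise $\Phi$ is smooth near $M|\bar u|$. We set $\gamma=M|\bar u|/j(\bar u)$ for $k=4,5$ and $\gamma=M|\bar u|$ for $k=6,7$. We regard $\gamma$ as a function on $\Lambda$ that depends only on $i$ or only on $t$. Let $v^\sharp=\operatorname{sgn}(\bar u)v$ on $\{\bar u\ne0\}$ and $v^\sharp=|v|$ on $\{\bar u=0\}$. With $j'(\bar u,v)$ denoting the directional derivative, we put

$$j''(\bar u,v^2)=\Phi''(M|\bar u|)[Mv^\sharp]^2=\begin{cases}\big(\|Mv^\sharp\|_Y^2-j'(\bar u,v)^2\big)/j(\bar u),&k=4,5,\\ \|Mv^\sharp\|_Y^2,&k=6,7.\end{cases}\tag{2.6}$$

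### 2.2. Main results

Local solutions are always meant with respect to the norm of $H$.

**Theorem 2.4** (First-order conditions and sparsity)**.** *Let $\bar u$ be a local solution of* (P$_k$).

1. *Equation (2.2) has a unique solution $\bar p\in W^{1,r}(I,L^p)\cap L^r(I,\mathcal D)$, the same for all $r\in(1,\infty)$. There is $\bar\lambda\in\partial j(\bar u)$ with*
$$\langle B^*\bar p+\alpha\bar u+\beta\bar\lambda,u-\bar u\rangle\ge0\qquad\forall u\in U_{\rm ad}.\tag{2.7}$$
2. *Let $u_a<0<u_b$ almost everywhere. Then $\bar\lambda$ is unique, and outside the degenerate case we have, for almost all $g\in G$,*
$$\bar u_g=0\quad\Longleftrightarrow\quad|(B^*\bar p)_g|_E\le\beta\gamma_g.\tag{2.8}$$
*In the degenerate case, (2.8) holds with $\gamma\equiv1$ if $k=4$, and $\int_I\max_i|(B^*\bar p)_i|^2\,\mathrm dt\le\beta^2$ if $k=5$.*

Let $\mathcal T$ be the closed convex cone of all $v\in H$ with $v\ge0$ on $\{\bar u=u_a\}$ and $v\le0$ on $\{\bar u=u_b\}$. The critical cone is

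$$C_{\bar u}=\{v\in\mathcal T:f'(\bar u)v+\beta j'(\bar u,v)=0\}.$$

We shall use the following separation condition.

> **(S)** If $k=2$, or if $k=5$ and $\bar u=0$, there is $\kappa>0$ such that $|u_{a,i}|,|u_{b,i}|\notin(0,\kappa)$ almost everywhere, for every $i$ with $\bar u_i\equiv0$.

It is void in all other cases, and it always holds for bounds that are constant in time.

**Theorem 2.5** (No-gap second-order conditions)**.** *Let $\bar u\in U_{\rm ad}$.*

1. *Assume* (S). *If $c\ge0$ and $\epsilon>0$ are such that*
$$\hat J(u)\ge\hat J(\bar u)+\tfrac c2\|u-\bar u\|^2\qquad\forall u\in U_{\rm ad}\text{ with }\|u-\bar u\|<\epsilon,\tag{2.9}$$
*then*
$$f''(\bar u)v^2+\beta j''(\bar u,v^2)\ge c\|v\|^2\qquad\forall v\in C_{\bar u}.\tag{2.10}$$
2. *If (2.7) holds for some $\bar\lambda\in\partial j(\bar u)$ and*
$$f''(\bar u)v^2+\beta j''(\bar u,v^2)>0\qquad\forall v\in C_{\bar u}\setminus\{0\},\tag{2.11}$$
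*then (2.9) holds for some $c,\epsilon>0$. In particular, $\bar u$ is a strict local solution.*

**Remark 2.6.** These statements differ from those of [14] in four points.

- (a) The hypothesis $u_a<0<u_b$ in Theorem 2.4.2 is not stated there.
- (b) For $k=5$ and $\bar u=0$, (2.8) is asserted there with $\gamma\equiv1$.
- (c) Condition (S) is not assumed there.
- (d) For $k=6,7$ and $\bar u=0$, the conventions there are $\gamma\equiv1$ and $j''=0$. We have $\gamma\equiv0$ and $j''\ge0$, so our sparsity statement and our sufficient condition imply the published ones. The necessary condition is false with $j''=0$.

We also correct evident misprints: the denominators in formulas (4.8) and (4.9) of [14], and missing squares in its formulas (4.24) and (4.25). For $k=2,3$ the sparsity pattern is read groupwise, as in [14, Proposition 3.7].

### 2.3. Overview of the proof

Section 3 treats the penalizers. From the state equation it uses only that $B^*\bar p$ is bounded. Section 4.1 proves this fact and the expansion of $f$, independently of Section 3. The two parts are combined in Section 4.2.

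## 3. First- and second-order behaviour of the penalizers

### 3.1. Subgradients and critical directions

At any $\bar u\in H$, outside the degenerate case,

$$j'(\bar u,v)=\int_{G_+}\gamma_g(e_g,v_g)_E\,\mathrm dg+\int_{G_0}\gamma_g|v_g|_E\,\mathrm dg.\tag{3.1}$$

For $k\le3$ this follows by dominated convergence. For $k\ge4$ it is the chain rule, since $(|\bar u+\tau v|-|\bar u|)/\tau\to v^\sharp$ in $H$ and $\Phi'(M|\bar u|)Mw=\langle\gamma,w\rangle$. Subgradients are characterized by $\langle\lambda,\cdot\rangle\le j'(\bar u,\cdot)$, which can be tested group by group. Hence

$$\lambda\in\partial j(\bar u)\quad\Longleftrightarrow\quad\lambda_g=\gamma_ge_g\text{ on }G_+\ \text{ and }\ |\lambda_g|_E\le\gamma_g\text{ on }G_0.\tag{3.2}$$

In the degenerate case $j$ is a norm and $j'(0,v)=j(v)$.

For the rest of this section let $\bar u\in U_{\rm ad}$ and $\bar\lambda\in\partial j(\bar u)$ satisfy (2.7), and put $\nu=B^*\bar p+\alpha\bar u+\beta\bar\lambda$. Test (2.7) with controls that equal a bound on a measurable set and $\bar u$ elsewhere. This gives

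$$\nu\ge0\text{ on }\{\bar u<u_b\},\qquad\nu\le0\text{ on }\{\bar u>u_a\}.\tag{3.3}$$

Thus $\nu v\ge0$ for $v\in\mathcal T$, and both terms on the right of

$$f'(\bar u)v+\beta j'(\bar u,v)=\langle\nu,v\rangle+\beta\big(j'(\bar u,v)-\langle\bar\lambda,v\rangle\big)$$

are nonnegative. Consequently,

$$C_{\bar u}=\{v\in\mathcal T:\ \nu v=0,\ \ j'(\bar u,v)=\langle\bar\lambda,v\rangle\}.\tag{3.4}$$

Outside the degenerate case, (3.1) and (3.2) show that each $v\in C_{\bar u}$ satisfies

$$(\bar\lambda_g,v_g)_E=\gamma_g|v_g|_E\qquad\text{for almost all }g\in G_0.\tag{3.5}$$

### 3.2. Second-order difference quotients

For $\tau>0$ and $w\in H$ let

$$R_\tau(w)=\frac2{\tau^2}\big(j(\bar u+\tau w)-j(\bar u)-\tau\langle\bar\lambda,w\rangle\big)\ge0.$$

**Proposition 3.1.** *Let $v\in C_{\bar u}$.*

1. *If $\tau_n\to0^+$ and $v_n\rightharpoonup v$ in $H$, then $\liminf_nR_{\tau_n}(v_n)\ge j''(\bar u,v^2)$.*
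2. *Assume* (S) *and $j''(\bar u,v^2)<\infty$. For small $\tau>0$ there are $v_\tau\in H$ with $\bar u+\tau v_\tau\in U_{\rm ad}$ and $\nu v_\tau=0$, such that $v_\tau\to v$ and $R_\tau(v_\tau)\to j''(\bar u,v^2)$ as $\tau\to0$.*

*Proof.* Let $\chi_\tau$ be the indicator function of the set of times at which, for every $i$,

$$u_{a,i}\le\bar u_i+2\tau v_i\le u_{b,i},\qquad\text{and}\qquad2\tau|v_i|\le|\bar u_i|\ \text{ or }\ \bar u_i=0.\tag{3.6}$$

Since $v\in\mathcal T$, we have $\chi_\tau\to1$ almost everywhere. Unless stated otherwise we take $v_\tau=\chi_\tau v$. Then $\bar u+\tau v_\tau\in U_{\rm ad}$ and $v_\tau\to v$ in $H$. Every choice of $v_\tau$ below vanishes where $v$ does, so $\nu v_\tau=0$ by (3.4).

**I. The case $k\ge4$, not degenerate.** Define

$$\sigma=\bar\lambda/\gamma\ \text{ on }\{\gamma>0\},\qquad\sigma=\operatorname{sgn}v\ \text{ on }\{\gamma=0\}.$$

Note that $\bar u=0$ on $\{\gamma=0\}$. By (3.2) and (3.5),

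$$|\sigma|\le1,\qquad\gamma\sigma=\bar\lambda,\qquad\sigma\bar u=|\bar u|,\qquad\sigma v=v^\sharp.$$

For every $u\in H$ we have $|M(\sigma u)|\le M|u|$ pointwise. Hence $j(u)\ge\Phi(M(\sigma u))$, with equality if $\sigma u=|u|$. Insert $u=\bar u+\tau w$ and expand $\Phi$ at $M|\bar u|$. The linear term is $\tau\langle\gamma,\sigma w\rangle=\tau\langle\bar\lambda,w\rangle$, so

$$R_\tau(w)\ge\Phi''(M|\bar u|)[M(\sigma w)]^2+o(1)\qquad(\tau\to0),\tag{3.7}$$

uniformly for bounded $w$. The quadratic form on the right is continuous and nonnegative, hence weakly lower semicontinuous. Its value at $v$ is $j''(\bar u,v^2)$. This proves part 1.

For $u=\bar u+\tau v_\tau$ we have $\sigma u=|u|$: on $\{\bar u\ne0\}$ by (3.6), and on $\{\bar u=0\}$ because $\sigma v=|v|$ there. So (3.7) is an equality for $w=v_\tau$, which proves part 2.

**II. The case $k\le3$.** With $u=\bar u+\tau w$ we have

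$$R_\tau(w)=\int_G\delta_g\,\mathrm dg,\qquad\delta_g=\frac2{\tau^2}\big(|u_g|_E-(\bar\lambda_g,u_g)_E\big)\ge0.$$

On $G_+$ we have $\bar\lambda_g=e_g$ and $P_gu_g=\tau P_gw_g$. Pythagoras' theorem gives

$$\delta_g\rho_g=|P_gw_g|_E^2,\qquad\text{where }\ \rho_g=\tfrac12\big(|u_g|_E+(e_g,u_g)_E\big)\ge0.\tag{3.8}$$

Moreover, $\rho_g$ differs from $|\bar u_g|_E$ by at most $\tau|w_g|_E$.

For $N\in\mathbb N$, the function $\psi_g=P_gv_g/|\bar u_g|_E$ is bounded on $G_N=\{g\in G_+:|v_g|_E\le N|\bar u_g|_E\}$. By (3.8) and the inequality of arithmetic and geometric means,

$$\delta_g+\rho_g|\psi_g|_E^2\ge2|P_gw_g|_E|\psi_g|_E\ge2(w_g,\psi_g)_E.$$

Take $w=v_n$ and $\tau=\tau_n$, and integrate over $G_N$. In the limit,

$$\liminf_nR_{\tau_n}(v_n)\ge\int_{G_N}\Big(2(v_g,\psi_g)_E-|\bar u_g|_E|\psi_g|_E^2\Big)\mathrm dg=\int_{G_N}\frac{|P_gv_g|_E^2}{|\bar u_g|_E}\,\mathrm dg.$$

Part 1 follows as $N\to\infty$.

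For part 2 with $k=2$, we leave the components $i\in G_0$ uncut, that is, $v_{\tau,i}=v_i$. Step IV shows that this is admissible. Let $w=v_\tau$. On $G_0$ we now have $w_g\in\{0,v_g\}$ for each $k\le3$, so $\delta_g=0$ by (3.5). On $G_+$, (3.8) gives $\delta_g\to|P_gv_g|_E^2/|\bar u_g|_E$ almost everywhere. This suffices for $k=2$, where $G$ is finite. For $k=1,3$, (3.6) gives $\rho_g\ge(e_g,u_g)_E\ge\frac12|\bar u_g|_E$. Thus $\delta_g\le2|P_gv_g|_E^2/|\bar u_g|_E$, and dominated convergence applies.

**III. The degenerate case.** Part 1 holds because $R_\tau\ge0$. For part 2 we may assume $v\ne0$, and it suffices to achieve $j(v_\tau)=\langle\bar\lambda,v_\tau\rangle$. Since $\langle\bar\lambda,\cdot\rangle\le j$ with equality at $v$, we have $\bar\lambda\in\partial j(v)$. Formula (3.2) at the point $v$ yields

$$\bar\lambda=\operatorname{sgn}(v)\,\frac{M|v|}{j(v)}\qquad\text{on }\{v\ne0\}.\tag{3.9}$$

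For $k=4$ take $v_{\tau,i}=\vartheta_{\tau,i}\chi_\tau v_i$, with numbers $\vartheta_{\tau,i}\to1$ chosen such that $\|v_{\tau,i}\|_{L^1(I)}=\|v_i\|_{L^1(I)}$. By (3.6) this is admissible once all $\vartheta_{\tau,i}\le2$. Since $M|v_\tau|=M|v|$, (3.9) gives $\langle\bar\lambda,v_\tau\rangle=j(v)=j(v_\tau)$. For $k=5$ we leave all components uncut and take $v_\tau=v$.

**IV. The uncut components are admissible.** For such a component, $\bar u_i\equiv0$ and $|v_i|\le j(v)|\bar\lambda_i|$. For $k=5$ this follows from (3.9). For $k=2$ it follows from $v_i=\|v_i\|_{L^2(I)}\bar\lambda_i$, which is the equality case (3.5) of the Cauchy–Schwarz inequality.

On $\{v_i\ne0\}$ we have $\nu_i=0$, that is, $\beta\bar\lambda_i=-(B^*\bar p)_i$. Hence $v_i$ is bounded. By (S) and $v\in\mathcal T$, we have $u_{b,i}\ge\kappa$ where $v_i>0$ and $u_{a,i}\le-\kappa$ where $v_i<0$. So $u_{a,i}\le\tau v_i\le u_{b,i}$ for small $\tau$. $\square$

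## 4. Proofs of the main results

### 4.1. Auxiliary results on the smooth part

Fix $\bar u\in U_{\rm ad}$ with state $\bar y$. Let $X_1\hookrightarrow X$ be a dense embedding of Banach spaces. A family $\mathcal A(t)\in\mathcal L(X_1,X)$ has *maximal $L^r$-regularity* if the problem $\varphi'+\mathcal A(t)\varphi=F$, $\varphi(0)=0$, has a unique solution in $W^{1,r}(I,X)\cap L^r(I,X_1)$ for every $F\in L^r(I,X)$. We use two general results, valid for $1<r<\infty$.

- **(M1)** If a nonnegative self-adjoint operator on $L^2$ of a finite measure space generates a semigroup that is contractive on every $L^q$, $1\le q\le\infty$, then its realization in $L^q$, $1<q<\infty$, has maximal $L^r$-regularity. See [16], and [9] for the independence of $r$.
- **(M2)** If $\mathcal A\in C(\overline I,\mathcal L(X_1,X))$ and each single operator $\mathcal A(t)$ is closed and has maximal $L^r$-regularity, then so has the family [1, Theorem 7.1].

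**Lemma 4.1.** *Equation (2.2) has a unique solution $\bar p\in W^{1,r}(I,L^p)\cap L^r(I,\mathcal D)$, independent of $r\in(1,\infty)$. Moreover, $\nabla\bar p\in L^s(I,L^p)$ and $B^*\bar p\in L^\infty(\Lambda)$.*

*Proof.* We freeze the time, as in [14]. Let $a=\xi(\bar y(t))$. Then $aA$ is the self-adjoint operator in $L^2(\Omega,a^{-1}\mathrm dx)$ associated with the form $\int_\Omega\mu\nabla\varphi\cdot\nabla\psi$ on $V$. This is a Dirichlet form [18, Chapter 4], so (M1) applies. The weighted $L^p$-norm is equivalent to the usual one, and the domain of $aA$ in $L^p$ is $\mathcal D$.

By (2.1), the map $t\mapsto\xi(\bar y(t))A\in\mathcal L(\mathcal D,L^p)$ is continuous. Since $\bar y-y_d\in L^\infty(I,L^p)$, (M2) and time reversal give the first claim.

Assumption 2.2 and the injectivity of $A+1$ on $V$ give $\mathcal D\hookrightarrow W_D^{1,p}$. Finally, $\partial_t\bar p,A\bar p\in L^2(Q)$ implies $\bar p\in C(\overline I,V)$, because the form is symmetric. As $b_i\in V^*$, the function $B^*\bar p$ is bounded. $\square$

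The space $W$ embeds continuously into $C(\overline I,L^2)$ and $L^{2+4/d}(Q)$, and compactly into $L^2(Q)$. Since $p>d$ implies $2p'<2+4/d$, interpolation shows that

$$W\hookrightarrow L^{2p'}(Q)\quad\text{compactly}.\tag{4.1}$$

Put $\theta=d/p<1$. For $w\in L^p$, $z\in V$ and $\varepsilon>0$, the inequalities of Hölder, Gagliardo–Nirenberg and Young give

$$\|wz\|_{L^2}^2\le C\|w\|_{L^p}^2\|z\|_{L^2}^{2-2\theta}\|z\|_V^{2\theta}\le\varepsilon\|z\|_V^2+C_\varepsilon\|w\|_{L^p}^{2/(1-\theta)}\|z\|_{L^2}^2.\tag{4.2}$$

Assumption 2.3 says that $2/(1-\theta)<s$. In particular, $z\mapsto z\nabla\bar y$ and $z\mapsto z\nabla\bar p$ are bounded from $W$ to $L^2(Q)^d$.

**Lemma 4.2.** *Let $a,\eta$ be measurable on $Q$ with $\xi_\bullet\le a\le\xi^\bullet$ and $|\eta|\le L$, and let $v\in H$. Every solution $z\in W$ of*

$$\partial_tz-\nabla\cdot\mu(a\nabla z+\eta z\nabla\bar y)=Bv,\qquad z(0)=0,\tag{4.3}$$

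*satisfies $\|z\|_W\le C\|v\|$, where $C$ depends only on $L$, $\bar y$ and the data.*

*Proof.* Testing with $z$ gives, for some $c_0>0$,

$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|z\|_{L^2}^2+c_0\|\nabla z\|_{L^2}^2\le C\big(\|z\nabla\bar y\|_{L^2}+|v|_2\big)\|z\|_V.$$

By Young's inequality and (4.2) with small $\varepsilon$,

$$\tfrac{\mathrm d}{\mathrm dt}\|z\|_{L^2}^2+c_0\|z\|_V^2\le C\big(1+\|\nabla\bar y\|_{L^p}^{2/(1-\theta)}\big)\|z\|_{L^2}^2+C|v|_2^2.$$

The factor in parentheses is integrable in time. Gronwall's lemma bounds $z$ in $L^\infty(I,L^2)\cap L^2(I,V)$. Then (4.3) and (4.2) bound $\partial_tz$ in $L^2(I,V^*)$. $\square$

**Proposition 4.3.** *For every $v\in H$, equation (2.3) has a unique solution $z_v\in W$, and*

$$f''(\bar u)v^2=\alpha\|v\|^2+\int_Q\big(1-\xi'(\bar y)A\bar p\big)z_v^2.\tag{4.4}$$

*If $\tau_n\to0^+$, $v_n\in L^s(\Lambda)$ and $v_n\rightharpoonup v$ in $H$, then*

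$$f(\bar u+\tau_nv_n)=f(\bar u)+\tau_nf'(\bar u)v_n+\frac{\tau_n^2}2\Big(f''(\bar u)v^2+\alpha\big(\|v_n\|^2-\|v\|^2\big)+o(1)\Big).\tag{4.5}$$

*Proof.* Every $v\in H$ is the limit of such a sequence, so let one be given. Let $y_n$ be the state of $\bar u+\tau_nv_n$, and put $z_n=(y_n-\bar y)/\tau_n\in W$.

**I. An exact expansion.** Let $\Xi$ be the primitive of $\xi$ with $\Xi(0)=0$. Define

$$\eta_n=\frac{\xi(y_n)-\xi(\bar y)}{y_n-\bar y},\qquad\omega_n=2\,\frac{\Xi(y_n)-\Xi(\bar y)-\xi(\bar y)(y_n-\bar y)}{(y_n-\bar y)^2},$$

both with the value $\xi'(\bar y)$ where $y_n=\bar y$. The state $\bar y$ is bounded, and $\xi$ is bounded and locally Lipschitz. So there is $L$ with $|\xi(\zeta)-\xi(\bar y)|\le L|\zeta-\bar y|$ on $Q$ for *all* $\zeta\in\mathbb R$. Hence $|\eta_n|,|\omega_n|\le L$, and no bound on $y_n$ is needed.

Subtracting the state equations gives

$$\partial_tz_n+A\big(\xi(\bar y)z_n+\tfrac{\tau_n}2\omega_nz_n^2\big)=Bv_n,\qquad z_n(0)=0,$$

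where the argument of $A$ equals $(\Xi(y_n)-\Xi(\bar y))/\tau_n\in L^2(I,V)$. Test with $\bar p$, integrate by parts in time, and use the symmetry of $A$ and (2.2):

$$\langle B^*\bar p,v_n\rangle=\int_Q(\bar y-y_d)z_n+\frac{\tau_n}2\int_Q\omega_nz_n^2A\bar p.$$

Expanding the two squares in $f$ now yields

$$f(\bar u+\tau_nv_n)=f(\bar u)+\tau_nf'(\bar u)v_n+\frac{\tau_n^2}2\Big(\alpha\|v_n\|^2+\int_Q(1-\omega_nA\bar p)z_n^2\Big).\tag{4.6}$$

**II. The limit.** The function $z_n$ solves (4.3) with $a=\xi(y_n)$, $\eta=\eta_n$ and right-hand side $Bv_n$. By Lemma 4.2 and (4.1), any subsequence has a further subsequence along which $z_n\to z$ weakly in $W$, strongly in $L^{2p'}(Q)$ and almost everywhere. Then $y_n\to\bar y$ and $\eta_n,\omega_n\to\xi'(\bar y)$ almost everywhere.

It follows that $\xi(y_n)\nabla z_n\rightharpoonup\xi(\bar y)\nabla z$ in $L^2(Q)^d$. The sequence $\eta_nz_n\nabla\bar y$ is bounded in $L^2(Q)^d$ and converges almost everywhere, hence weakly, to $\xi'(\bar y)z\nabla\bar y$. So $z$ solves (2.3), and by Lemma 4.2 it is the only solution $z_v$.

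Furthermore, $z_n^2\to z_v^2$ in $L^{p'}(Q)$, and $\omega_nA\bar p\to\xi'(\bar y)A\bar p$ in $L^p(Q)$ by dominated convergence. The integral in (4.6) therefore tends to the integral in (4.4). The limit does not depend on the subsequence, so (4.5) follows once (4.4) is proved.

**III. Proof of (4.4).** For almost every $t$ and every smooth $z$ vanishing near $\Gamma_D$, we have $\xi'(\bar y)z^2\in V$. Thus

$$\int_\Omega\xi'(\bar y)z^2A\bar p=\int_\Omega\Big(\xi''(\bar y)\,(z\nabla\bar p)\cdot\mu(z\nabla\bar y)+2\xi'(\bar y)\,(z\nabla\bar p)\cdot\mu\nabla z\Big).$$

Both sides are continuous in $z\in V$, by $V\hookrightarrow L^{2p'}$ and (4.2). We may therefore insert $z=z_v(t)$. All terms are integrable in time, and comparison with (2.4) gives (4.4). $\square$

### 4.2. Main results: Proofs of Theorems 2.4 and 2.5

*Proof of Theorem 2.4.* Lemma 4.1 provides $\bar p$. For $u\in U_{\rm ad}$, local optimality, (4.5) with $v_n=u-\bar u$, and the convexity of $j$ give

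$$f'(\bar u)(u-\bar u)+\beta j(u)-\beta j(\bar u)\ge0.$$

So $\bar u$ minimizes the continuous convex function $f'(\bar u)+\beta j$ on $U_{\rm ad}$. The sum rule for subdifferentials yields (2.7).

Now let $u_a<0<u_b$. By (3.3), $\nu=0$ on $\{\bar u=0\}$, and $\nu\bar u\le0$ everywhere. Hence $\bar\lambda_g=-(B^*\bar p)_g/\beta$ on $G_0$, while $\bar\lambda_g=\gamma_ge_g$ on $G_+$. This proves uniqueness. Outside the degenerate case it also proves "$\Rightarrow$" in (2.8), by (3.2). For $g\in G_+$ we have

$$0\ge(\nu_g,e_g)_E\ge-|(B^*\bar p)_g|_E+\alpha|\bar u_g|_E+\beta\gamma_g,$$

so $|(B^*\bar p)_g|_E>\beta\gamma_g$. This proves "$\Leftarrow$".

In the degenerate case, $\bar\lambda=-B^*\bar p/\beta$ satisfies $\langle\bar\lambda,w\rangle\le j(w)$ for all $w\in H$. For $k=4$, the inequality $j_4\le j_1$ gives $|\bar\lambda|\le1$. For $k=5$, let $w(t)$ retain the first component of $\bar\lambda(t)$ of largest modulus and be zero otherwise. This gives $\int_I\max_i|\bar\lambda_i|^2\,\mathrm dt\le1$. $\square$

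*Proof of Theorem 2.5.* In both parts (2.7) holds for some $\bar\lambda\in\partial j(\bar u)$, in part 1 by Theorem 2.4.1. Let $u_n=\bar u+\tau_nv_n\in U_{\rm ad}$ with $\tau_n\to0^+$ and $v_n\rightharpoonup v$. By (4.5),

$$\frac{2\big(\hat J(u_n)-\hat J(\bar u)\big)}{\tau_n^2}=\frac2{\tau_n}\langle\nu,v_n\rangle+\beta R_{\tau_n}(v_n)+f''(\bar u)v^2+\alpha\big(\|v_n\|^2-\|v\|^2\big)+o(1).\tag{4.7}$$

The first two terms on the right are nonnegative.

1\. Let $v\in C_{\bar u}$. We may assume $j''(\bar u,v^2)<\infty$. Take $v_n=v_{\tau_n}$ from Proposition 3.1.2. The left-hand side of (4.7) is eventually at least $c\|v_n\|^2$. The right-hand side tends to $f''(\bar u)v^2+\beta j''(\bar u,v^2)$. This proves (2.10).

2\. Suppose that (2.9) fails for all $c,\epsilon>0$. After passing to a subsequence, there are $u_n$ as above with $\|v_n\|=1$ for which the left-hand side of (4.7) is less than $1/n$. Then $v\in\mathcal T$ and $\|v\|\le1$. The two nonnegative terms in (4.7) are bounded. Therefore $\langle\nu,v\rangle=0$ and, by convexity,

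$$0\le j'(\bar u,v_n)-\langle\bar\lambda,v_n\rangle\le\tfrac{\tau_n}2R_{\tau_n}(v_n)\to0.$$

The function $j'(\bar u,\cdot)$ is convex and continuous, hence weakly lower semicontinuous. So $j'(\bar u,v)=\langle\bar\lambda,v\rangle$, and $v\in C_{\bar u}$. Proposition 3.1.1 and (4.7) now give

$$0\ge\big(f''(\bar u)v^2+\beta j''(\bar u,v^2)\big)+\alpha\big(1-\|v\|^2\big).$$

The right-hand side equals $\alpha>0$ if $v=0$, and it is positive by (2.11) otherwise. This is a contradiction. $\square$

**Remark 4.4.** Both theorems also hold for $U_{\rm ad}=L^s(\Lambda)$, that is, for $u_a=-\infty$ and $u_b=\infty$, still with neighbourhoods in $H$. Indeed, Section 4.1 uses only $\bar u\in L^s(\Lambda)$, and (2.7) now means $\nu=0$. Adding $|v_i|\le1/\tau$ to (3.6) makes each $v_\tau$ bounded, and nothing else changes. Thus the norm gap mentioned for this case in [14, Section 4.3] does not occur.

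### 4.3. Limitations of the statements: Counterexamples

We show that the published statements fail in each point of Remark 2.6. Let $m=1$, $T=1$, $\Omega=(0,\pi)^2$, $\Gamma_D=\emptyset$, $\mu=\mathrm{Id}$ and $y_0=0$. An exponent $p$ as in Assumption 2.2 exists by [12]. We consider $\bar u=0$, so that $\bar y=0$.

**Example 4.5** (Points (a), (b) and (c))**.** Let $\xi\equiv1$, $b_1=y_d\equiv1/\pi$ and $\beta=1/\sqrt3$. Then $y_u(t)=\pi^{-1}\int_0^tu$ and $B^*\bar p=t-1=-\beta e$, where $e(t)=\sqrt3(1-t)$ has norm one. Note that $|B^*\bar p|>\beta$ near $t=0$.

For $k=1$ and $u_a=u_b=0$, every $|\bar\lambda|\le1$ satisfies (2.7), and (2.8) fails. This settles (a).

Now let $k\in\{2,5\}$, so that $j=\|\cdot\|$, and let $u_a=-1$ and $u_b(t)=t^2$. For $u\in U_{\rm ad}$ with $\tau=\|u\|\in(0,1]$,

$$\hat J(u)-\hat J(0)\ge\beta\big(\|u\|-\langle e,u\rangle\big)=\frac\beta{2\tau}\|u-\tau e\|^2\ge\frac\beta{16}\tau^{3/2}.$$

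The last inequality holds because $u\le\tau/4$ and $\tau e\ge3\tau/4$ on $(0,\sqrt\tau/2)$. So $0$ is optimal, and (2.8) with $\gamma\equiv1$ fails for $k=5$. This settles (b).

Moreover, (2.9) holds for *every* $c$, with $\epsilon$ depending on $c$. But $e\in C_0$ and $f''(0)e^2+\beta j''(0,e^2)$ is finite, so (2.10) fails for large $c$. Thus (S) cannot be omitted, even if $u_a<0<u_b$.

**Example 4.6** (Point (d))**.** Let $k\in\{6,7\}$, $u_b=-u_a=1$, $\xi(\zeta)=1+\frac12\sin2\zeta$ and $b_1=\cos x_1$. For $K>0$ put $\bar p=K(1-t)\cos2x_1$, and define $y_d$ by (2.2). Then $B^*\bar p=0$, so (2.7) holds with $\bar\lambda=0$, and $C_0=H$.

We have $z_v=\phi(t)\cos x_1$ with $\phi'+\phi=v$ and $\phi(0)=0$. In particular, $|\phi|\le\|v\|_{L^1(I)}$. By (4.4),

$$f''(0)v^2=\alpha\|v\|^2+\pi^2\int_0^1\big(\tfrac12-K(1-t)\big)\phi^2\,\mathrm dt\ \ge\ \alpha\|v\|^2-\pi^2K\|v\|_{L^1(I)}^2.$$

Choose $K$ so large that $f''(0)v^2<0$ for $v\equiv1$, and let $\beta=\pi^2K$. Formula (2.6) gives $j''(0,v^2)\ge\|v\|_{L^1(I)}^2$. So (2.11) holds, and $0$ is a strict local solution. With the convention $j''(0,v^2)=0$, however, (2.10) fails even for $c=0$.
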